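\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rem}{\medskip\noindent\textsc{Remark.} }

\title{A Short Error Analysis of Local Tangent Space Alignment\\
via Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local tangent space alignment (LTSA) computes global coordinates for points
sampled near a manifold. Its basic error theorem, due to Zhang and Zha, says
that the alignment error is linear in the noise and of second order in the
neighborhood size. We prove this by multiplying Taylor's formula by two
matrices that together annihilate the data. The theorem needs three
corrections, chiefly that the bound for the computed coordinates must be
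summed over the neighborhoods, and we show with six points in the plane that
none of the three can be omitted. We also derive the two companion estimates
without perturbation theory for singular subspaces, and we remove the
theorem's hypothesis on the fitted tangent spaces.
\end{abstract}

\section{Introduction}\label{sec:int}
Data with many coordinates often depend on only a few parameters, and
nonlinear dimension reduction tries to find those parameters from a sample.
The LTSA algorithm of Zhang and Zha \cite{zz02,zz04} fits an affine subspace
to each neighborhood of the sample and then looks for global coordinates that
are as nearly as possible affine in each set of local coordinates. The main
result of their error analysis, \cite[Theorem 6.1]{zz02}, bounds the remaining
misfit, called the \emph{alignment error}. Two companion results
\cite[Theorems 6.2 and 6.3]{zz02} bound the amplification factor in that
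theorem and the error of the local fit. Both are derived from a perturbation
theorem for singular subspaces \cite[Theorem 8.6.5]{gvl}. All our comparisons
are with the preprint \cite{zz02}; we make no claim about the wording of the
journal version \cite{zz04}.

Later analyses of LTSA have gone in two directions. One studies the spectrum
of the alignment matrix and asks when the computed coordinates are close to the
true ones \cite{gzkr,lly,shz}. The other passes to a continuum limit and
identifies a differential operator \cite{tj}. These works address different
questions, and we know of no proof of the alignment error theorem shorter than
the original one.

Our proof keeps one idea from \cite{zz02}: the computed coordinates do at
least as well as the true ones. The original argument carries out this
comparison by expanding the residual of a general pair of coordinates and
local maps, and then constructing suitable local maps. We need neither step.
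The alignment error is an orthogonal projection, and applying that projection
to Taylor's formula gives the error of the true coordinates exactly, in one
line. The projector itself is the one used in \cite{zz02} to implement the
algorithm. Ting and Jordan \cite{tj} treat it as the residual operator of a
local regression, and Goldberg et al.\ \cite{gzkr} use the fact that it
annihilates flat data. The saving is larger for the companion results, where
the perturbation theorem disappears altogether. There we use only the
optimality of the local fit, a device also used by Luo, Han and Zhang
\cite{lhz} for general low-rank matrices.

We must say at the outset that \cite[Theorem 6.1]{zz02} is false if read
literally. Its inequality holds in each neighborhood for the true coordinates,
but for the computed coordinates it holds only after squaring and summing over
the neighborhoods. This is also all that the original comparison yields. In
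addition, the true coordinates must be centered, and the Hessians must be
controlled throughout a neighborhood. We prove the theorem with these
corrections, including its second-order conclusion, and we discard no
higher-order terms.

Section \ref{sec:ltsa} recalls the algorithm and treats linear data. Section
\ref{sec:error} proves the main theorem. Section \ref{sec:tan} proves the
companion estimates, and section \ref{sec:ex} gives the counterexamples;
neither is needed for the main theorem. Section \ref{sec:con} lists two
remaining questions.

\section{Local Fitting and Global Alignment}\label{sec:ltsa}
The data are
\[ x_j=f(\tau_j^*)+\epsilon_j^*\in\R^m,\qquad
   \tau_j^*\in\R^d,\qquad j=1,\dots,N, \]
with $d<m$. Write $X=[x_1,\dots,x_N]$ and $T^*=[\tau_1^*,\dots,\tau_N^*]$. Let
$i_1,\dots,i_k$ index the $k>d$ nearest neighbors of $x_i$, itself included,
and let $S_i$ be the $0$-$1$ matrix with $X_i=XS_i=[x_{i_1},\dots,x_{i_k}]$.
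Likewise $T_i^*=T^*S_i$, and $T_i=TS_i$ for any $T\in\R^{d\times N}$. We write
$e$ for a column of ones, $C=I-ee^T/k$ for the centering matrix, and $A^+$ for
the Moore--Penrose inverse of $A$.

The first stage of LTSA is a least squares fit. Let $Q_i$ consist of $d$
leading left singular vectors of $X_iC$, and put
\[ \Theta_i=Q_i^TX_iC,\qquad R_i=(I-Q_iQ_i^T)X_iC. \]
These are the local coordinates and the residual of the fit. By the optimality
of principal components, $\|R_i\|_F^2$ is the least possible sum of squared
distances from the columns of $X_i$ to an affine subspace of dimension at
most $d$.

The second stage is the alignment. Call $T$ \emph{admissible} if $TT^T=I_d$
and $Te=0$. LTSA minimizes $\sum_i\|E_i\|_F^2$, where $E_i=T_iC-L_i\Theta_i$,
over admissible $T$ and matrices $L_i\in\R^{d\times d}$. For the best $L_i$,
each row of $E_i$ is the residual of a row of $T_i$ after regression on $e^T$
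and the rows of $\Theta_i$. Hence
\[ E_i=T_iW_i, \]
where $W_i$ is the orthogonal projector onto
$\{w\in\R^k: e^Tw=0,\ \Theta_iw=0\}$. The objective is therefore
$\operatorname{tr}(TBT^T)$ with $B=\sum_iS_iW_iS_i^T$, and LTSA attains the
minimum by taking as the rows of $T$ orthonormal eigenvectors for the $d$
smallest eigenvalues of $B$ on $e^\perp$. From now on
$T=[\tau_1,\dots,\tau_N]$ denotes this minimizer, and $E=[E_1,\dots,E_N]$.
Since $Cw=w$ when $e^Tw=0$, the definition of $W_i$ gives
\begin{equation}\label{eq:kill}
 e^TW_i=0,\qquad Q_i^TX_iW_i=0.
\end{equation}

The linear case shows how \eqref{eq:kill} is used. If $X_i=ce^T+JT_i^*$, then
$0=Q_i^TX_iW_i=(Q_i^TJ)\,T_i^*W_i$. So the true coordinates have no alignment
error as long as $Q_i^TJ$ is nonsingular. Curvature and noise add a single
term to this equation.

\section{Error Analysis}\label{sec:error}
Let $\bar\tau_i^*$ be the mean and $\Omega_i$ the convex hull of
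$\tau_{i_1}^*,\dots,\tau_{i_k}^*$, and assume that $f$ is $C^2$ near
$\Omega_i$. Let $J_i$ be the Jacobi matrix of $f$ at $\bar\tau_i^*$, and set
\[ P_i=Q_i^TJ_i,\qquad
   E_i^*=[\epsilon_{i_1}^*,\dots,\epsilon_{i_k}^*],\qquad
   E^*=[E_1^*,\dots,E_N^*]. \]
With $H_{f_\ell}$ the Hessian of the $\ell$-th component of $f$, define
\[ h(\tau)=\Big(\sum_{\ell=1}^m\|H_{f_\ell}(\tau)\|_2^2\Big)^{1/2},\qquad
   M_i=\max_{\Omega_i}h,\qquad
   \hat\delta_i=\frac{M_i}{2}
   \Big(\sum_{j=1}^k\|\tau_{i_j}^*-\bar\tau_i^*\|_2^4\Big)^{1/2}. \]
For $u=\tau_{i_j}^*-\bar\tau_i^*$, the Taylor remainder
$\int_0^1(1-t)\,D^2f(\bar\tau_i^*+tu)[u,u]\,dt$ has norm at most
$\frac12M_i\|u\|_2^2$. Thus, with $c_i=f(\bar\tau_i^*)-J_i\bar\tau_i^*$,
\begin{equation}\label{eq:taylor}
 X_i=c_ie^T+J_iT_i^*+F_i,\qquad
 \|F_i\|_F\le b_i\equiv\hat\delta_i+\|E_i^*\|_F.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $T^*$ is admissible and every $P_i$ is nonsingular. Then
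\begin{align}
 \|T_i^*W_i\|_F&\le\|P_i^{-1}\|_2\,(\hat\delta_i+\|E_i^*\|_F),
   \qquad i=1,\dots,N,\label{eq:local}\\
 \sum_i\|E_i\|_F^2&\le
   \sum_i\|P_i^{-1}\|_2^2\,(\hat\delta_i+\|E_i^*\|_F)^2.\label{eq:global}
\end{align}
If also $\|\tau_{i_j}^*-\bar\tau_i^*\|_2\le\eta$ for all $i,j$, then with
$p=\max_i\|P_i^{-1}\|_2$ and $M=\max_iM_i$,
\begin{equation}\label{eq:second}
 \|E\|_F\le p\,\|E^*\|_F+\tfrac12\,pM\sqrt{kN}\,\eta^2.
\end{equation}
\end{theorem}

\begin{proof}
Multiply the equation in \eqref{eq:taylor} by $Q_i^T$ on the left and by $W_i$
on the right. By \eqref{eq:kill}, the terms $X_i$ and $c_ie^T$ vanish, so
\begin{equation}\label{eq:exact}
 T_i^*W_i=-P_i^{-1}Q_i^TF_iW_i.
\end{equation}
Taking norms gives \eqref{eq:local}. Since $T$ is the minimizer,
$\sum_i\|E_i\|_F^2\le\sum_i\|T_i^*W_i\|_F^2$, which gives \eqref{eq:global}.
The triangle inequality and $\hat\delta_i\le\frac12M\sqrt k\,\eta^2$ then give
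\eqref{eq:second}.
\end{proof}

\rem The inequality printed in \cite[Theorem 6.1]{zz02} is
\begin{equation}\label{eq:printed}
 \|E_i\|_F\le\|P_i^{-1}\|_F(\delta_i+\|E_i^*\|_F),\qquad
 \delta_i=h(\bar\tau_i^*)
 \Big(\sum_{j=1}^k\|\tau_{i_j}^*-\bar\tau_i^*\|_2^4\Big)^{1/2}.
\end{equation}
Theorem \ref{thm:main} improves $\|P_i^{-1}\|_F$ to $\|P_i^{-1}\|_2$ and makes
three corrections.
\begin{enumerate}
\item[(a)] The bound for the computed coordinates is summed over $i$.
\item[(b)] The quantity $\delta_i$, which comes from truncating the Taylor
series, is replaced by $\hat\delta_i$. We have $\hat\delta_i\le\delta_i$
whenever $M_i\le2h(\bar\tau_i^*)$, and then all our bounds hold with the
printed $\delta_i$. This covers quadratic $f$, where
$\hat\delta_i=\delta_i/2$, and all sufficiently small neighborhoods of a point
where $h\neq0$.
\item[(c)] Besides having orthonormal rows, $T^*$ is centered. Unless the
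$\tau_j^*$ lie in a hyperplane, an affine change of the parameter achieves
both conditions.
\end{enumerate}
Section \ref{sec:ex} shows that the statement is false if any one of these is
left out.

\section{Accuracy of the Fitted Tangent Spaces}\label{sec:tan}
The factor $\|P_i^{-1}\|_2$ depends on how far the fitted subspace is tilted
from the tangent space. Let $\Pi_i=J_iJ_i^+$ be the orthogonal projector onto
$\spn(J_i)$, and measure the tilt by
\[ s_i=\|(I-Q_iQ_i^T)\Pi_i\|_2\le1. \]
The next result corresponds to \cite[Theorem 6.2]{zz02}. Its bound on $s_i$
is a weak form of \cite[Theorem 5]{lhz}, and we include the short proof.

\begin{theorem}\label{thm:P}
Suppose that $\tilde J_i=J_iT_i^*C$ has $d$-th singular value
$\sigma_d(\tilde J_i)>0$, and let $\alpha_i=4b_i/\sigma_d(\tilde J_i)$. Then
$s_i\le\alpha_i/2$. If $\alpha_i\le\sqrt3$, then $P_i$ is nonsingular and
\begin{equation}\label{eq:P}
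 \|P_i^{-1}\|_F\le(1+\alpha_i^2)^{1/2}\|J_i^+\|_F.
\end{equation}
\end{theorem}

\begin{proof}
The fitted subspace does at least as well as $c_i+\spn(J_i)$, so
$\|R_i\|_F\le b_i$. By \eqref{eq:taylor},
\[ (I-Q_iQ_i^T)\tilde J_i=R_i-(I-Q_iQ_i^T)F_iC, \]
and the right side has norm at most $2b_i$. Since
$\Pi_i=\tilde J_i\tilde J_i^+$, multiplying by $\tilde J_i^+$ gives
$s_i\le\alpha_i/2$.

Now write $J_i=UK$, with $U^TU=I_d$ and $K$ nonsingular. Then $P_i=(Q_i^TU)K$
and $\|K^{-1}\|_F=\|J_i^+\|_F$. By Pythagoras' theorem, the smallest singular
value of $Q_i^TU$ is $(1-s_i^2)^{1/2}$. Hence, if $s_i<1$, then $P_i$ is
nonsingular and
\begin{equation}\label{eq:cos}
 \|P_i^{-1}\|_F\le(1-s_i^2)^{-1/2}\|J_i^+\|_F.
\end{equation}
Finally, $(1-\alpha_i^2/4)^{-1}\le1+\alpha_i^2$ when $\alpha_i^2\le3$.
\end{proof}

\rem No restriction on $\alpha_i$ is printed in \cite{zz02}, although the
perturbation theorem used there requires a small perturbation. The exact
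threshold for \eqref{eq:P} is $2\sqrt2$. Section \ref{sec:ex} shows failure
just above it. To reach it from below, suppose that $s=s_i\ge1/\sqrt2$, and
put $c=(1-s^2)^{1/2}\le s$. The plane of the largest principal angle contains
unit vectors $q\in\spn(Q_i)$ and $q'\perp\spn(Q_i)$ such that $u=cq+sq'$ lies
in $\spn(J_i)$ and $n=sq-cq'$ is orthogonal to $\spn(J_i)$. Let
$Y=X_iC=\tilde J_i+F_iC$. By the choice of $Q_i$, the vectors $Y^Tq$ and
$Y^Tq'$ are orthogonal and the first is at least as long as the second. Hence
$\|Y^Tu\|_2\le\|Y^Tn\|_2\le\|F_i^Tn\|_2$, and
\[ \sigma_d(\tilde J_i)\le\|\tilde J_i^Tu\|_2
   \le\|F_i^Tn\|_2+\|F_i^Tu\|_2\le\sqrt2\,b_i. \]
So $\alpha_i<2\sqrt2$ forces $s_i^2<1/2$. In that case
$(1-s_i^2)^{-1}\le1+2s_i^2\le1+\alpha_i^2$, and \eqref{eq:cos} gives
\eqref{eq:P}.

\medskip
We turn to the error of the local fit. The bound in \cite[Theorem 6.3]{zz02}
carries the factor $1+4(1+\alpha_i^2)\operatorname{cond}(\tilde J_i)$. As the
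first sentence of the last proof shows, this factor can be replaced by $1$.
We record a slightly finer statement.

\begin{theorem}\label{thm:fit}
For every $i$, $\ \|R_i\|_F\le\|(I-\Pi_i)F_i\|_F\le b_i$.
\end{theorem}

\begin{proof}
By \eqref{eq:taylor}, the squared distances from the columns of $X_i$ to
$c_i+\spn(J_i)$ add up to $\|(I-\Pi_i)F_i\|_F^2$. This affine subspace has
dimension at most $d$, so the sum is at least $\|R_i\|_F^2$.
\end{proof}

The purpose of \eqref{eq:P} is to bound the alignment error in terms of the
Jacobi matrices rather than the computed $Q_i$. This can also be done
directly, even when $P_i$ is singular.

\begin{theorem}\label{thm:free}
Suppose that $T^*$ is admissible and every $J_i$ has rank $d$. Then the
conclusions of Theorem \ref{thm:main} hold with $\|P_i^{-1}\|_2$ replaced by
$(1+s_i^2)^{1/2}\|J_i^+\|_2$, which is at most $\sqrt2\,\|J_i^+\|_2$.
\end{theorem}

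\begin{proof}
By \eqref{eq:kill}, $X_iW_i=R_iW_i$. Multiplying \eqref{eq:taylor} by $\Pi_i$
and $W_i$ therefore gives $J_iT_i^*W_i=\Pi_i(R_i-F_i)W_i$. Since
$R_i=(I-Q_iQ_i^T)R_i$, we have $\|\Pi_iR_i\|_F\le s_i\|R_i\|_F$. Theorem
\ref{thm:fit} and the Cauchy--Schwarz inequality now give
\[ \|J_iT_i^*W_i\|_F\le s_i\|(I-\Pi_i)F_i\|_F+\|\Pi_iF_i\|_F
   \le(1+s_i^2)^{1/2}\|F_i\|_F. \]
As $J_i^+J_i=I_d$, this proves the analogue of \eqref{eq:local}. The other two
bounds follow from it as before.
\end{proof}

Because $s_i\le\alpha_i/2$, the estimate obtained by inserting \eqref{eq:P}
into Theorem \ref{thm:main} holds for every value of $\alpha_i$, even though
\eqref{eq:P} itself does not. The closest earlier result is
\cite[Theorem 2]{lhz}. It bounds a projection of the same kind in every
Schatten norm, by twice the norm of the best rank-$d$ approximation of the
perturbation.

\section{Counterexamples}\label{sec:ex}
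First we show that the corrections (a)--(c) are necessary. One data set serves
for all three. Take $d=1$, $m=2$, $N=6$, $k=4$, a small $\varepsilon>0$, and
\[ a=[-3,-2,-1,0,1,5],\qquad x_j=(a_j,0)^T\ \ (j\ne5),\qquad
   x_5=(1,\varepsilon)^T. \]
The neighborhoods are $\{1,2,3,4\}$ for $i=1,2,3$, then $\{2,3,4,5\}$ for
$i=4,5$, and $\{3,4,5,6\}$ for $i=6$. We claim that $E_1\ne0$ for all
sufficiently small $\varepsilon>0$.

As $\varepsilon\to0$, each $Q_i$ tends to $(1,0)^T$ up to sign. So $B$ tends to
a matrix whose null vectors are the vectors that are affine in $a_j$ on each
of the three index sets. Consecutive sets share three points, so this null
space is $\spn\{e,a^T\}$. Since $TBT^T\le aBa^T/40\to0$, every limit point of
$T$ is $\pm a/\sqrt{40}$. In particular, $\tau_1\ne0$ and $\tau_3\ne\tau_4$ for
small $\varepsilon$.

Suppose that $E_1=0$. Then $E_2=E_3=0$ as well, and the index $1$ belongs to no
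other neighborhood. The eigenvalue equation reads
\[ \sum_iE_iS_i^T=TB=\lambda T,\qquad\lambda=\|E\|_F^2, \]
and its first entry gives $\lambda\tau_1=0$. Hence $E=0$. From $E_4=E_6=0$ we
obtain scalars $\mu,\nu,\mu',\nu'$ with
\[ \tau_j=\mu+\nu Q_4^Tx_j=\mu'+\nu'Q_6^Tx_j,\qquad j=3,4,5. \]
The points $x_3,x_4,x_5$ are not collinear, so $\nu Q_4=\nu'Q_6$. The
off-diagonal entry of $X_iCX_i^T$ is $3\varepsilon/2$ for $i=4$ and
$-\varepsilon/4$ for $i=6$, so $Q_4$ has positive slope and $Q_6$ has negative
slope. Thus $\nu=0$ and $\tau_3=\tau_4$. This contradiction proves the claim.

We now generate these data in three ways. Each time $J_i$ is a nonzero
multiple of $(1,0)^T$, so every $P_i$ is nonsingular for small $\varepsilon$.
\begin{enumerate}
\item[(a)] Let $T^*=a/\sqrt{40}$ and $f(\tau)=(\sqrt{40}\,\tau,0)^T$, with noise
only at $x_5$. Then $T^*$ is admissible, $\delta_1=\hat\delta_1=0$ and
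$E_1^*=0$, but $E_1\ne0$. So \eqref{eq:printed} fails for $i=1$, even with an
arbitrary constant factor. As $f$ is linear, no neglected Taylor term is
responsible.
\item[(b)] Keep $T^*$ and let $f(\tau)=(t,\varepsilon\varphi(t))^T$, where
$t=\sqrt{40}\,\tau$ and $\varphi$ is smooth, supported in $[7/8,9/8]$, and has
$\varphi(1)=1$. There is now no noise. The neighborhood means are at
$t=-3/2$, $-1/2$ and $5/4$, so every $\delta_i$ is zero. Hence
\eqref{eq:global} fails with $\delta_i$ in place of $\hat\delta_i$.
\item[(c)] Let $\rho=\|a+\gamma e^T\|_2$, $T^*=(a+\gamma e^T)/\rho$ and
$f(\tau)=(\rho\tau-\gamma,0)^T$, with noise only at $x_5$. Then $T^*$ is a unit
vector but is not centered for $\gamma\neq0$. As $\gamma\to\infty$, the
matrices $E$ and $E^*$ stay fixed, $\hat\delta_i=0$, and $P_i^{-1}\to0$. So
\eqref{eq:global} fails for large $\gamma$.
\end{enumerate}

Next we test the constants of section \ref{sec:tan}, adapting the matrices of
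\cite[Theorem 3]{lhz}. Take $d=1$, $m=2$ and $N=k=3$, and let $v,w$ be
orthonormal row vectors with $ve=we=0$. For $0<\varepsilon<1$ put
\[ T^*=v,\qquad f(\tau)=(2\tau,0)^T,\qquad
   X=\begin{bmatrix}(1-\varepsilon)v\\ w\end{bmatrix}. \]
Then $Q_i=\pm(0,1)^T$, $P_i=0$ and $b_i^2=(1+\varepsilon)^2+1$. As
$\varepsilon\to0$, $\alpha_i=2b_i$ decreases to $2\sqrt2$, so the range of
\eqref{eq:P} cannot be extended past this value. Moreover $\|T_i^*W_i\|_F=1$
while $\|J_i^+\|_2\,b_i\to1/\sqrt2$. Thus the factor $\sqrt2$ in the local bound
of Theorem \ref{thm:free} is optimal.

\section{Conclusions and Further Questions}\label{sec:con}
The second-order bound for the alignment error of LTSA follows from Taylor's
formula, the identity \eqref{eq:exact}, and the minimality of the computed
coordinates. The companion estimates come from the minimality of the local
fit. Two matters lie beyond these arguments.

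1. For a single neighborhood we have only $\|E_i\|_F\le\|E\|_F$. Section
\ref{sec:ex} rules out a bound proportional to the noise and curvature in that
neighborhood alone. It leaves open a bound in which the other neighborhoods
enter with weights that decrease with their distance.

2. A small alignment error does not by itself make $T$ close to an affine
image of $T^*$ \cite{gzkr}. That requires a lower bound on the next eigenvalue
of $B$, as studied in \cite{lly,shz}. It would be useful to have an equally
short argument for such a bound.

\begin{thebibliography}{9}
\bibitem{gzkr} Y. Goldberg, A. Zakai, D. Kushnir and Y. Ritov,
\emph{Manifold learning: the price of normalization},
J. Mach. Learn. Res., 9 (2008), pp.~1909--1939; arXiv:0806.2646.

\bibitem{gvl} G. H. Golub and C. F. Van Loan,
\emph{Matrix Computations}, 3rd ed., Johns Hopkins University Press, 1996.

\bibitem{lly} C.-K. Li, R.-C. Li and Q. Ye,
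\emph{Eigenvalues of an alignment matrix in nonlinear manifold learning},
Commun. Math. Sci., 5 (2007), pp.~313--329.

\bibitem{lhz} Y. Luo, R. Han and A. R. Zhang,
\emph{A Schatten-$q$ low-rank matrix perturbation analysis via perturbation
projection error bound}, Linear Algebra Appl., 630 (2021); arXiv:2008.01312.

\bibitem{shz} A. K. Smith, X. Huo and H. Zha,
\emph{Convergence and rate of convergence of a manifold-based dimension
reduction algorithm}, in Advances in Neural Information Processing Systems 21,
2008, pp.~1529--1536.

\bibitem{tj} D. Ting and M. I. Jordan,
\emph{On nonlinear dimensionality reduction, linear smoothing and
autoencoding}, arXiv:1803.02432, 2018.

\bibitem{zz02} Z. Zhang and H. Zha,
\emph{Principal manifolds and nonlinear dimension reduction via local tangent
space alignment}, arXiv:cs/0212008, 2002.

\bibitem{zz04} Z. Zhang and H. Zha,
\emph{Principal manifolds and nonlinear dimensionality reduction via tangent
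space alignment}, SIAM J. Sci. Comput., 26 (2004), pp.~313--338.
\end{thebibliography}

\end{document}
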